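# A CENTERPOINT CUTTING PLANE ALGORITHM FOR EQUILIBRIUM PROBLEMS WITH AN UNKNOWN IMPROVING MAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cutting plane methods for equilibrium problems usually assume that one fixed point of the feasible set improves on every non-solution. We replace this point by an unknown continuous map, which exists for every problem satisfying the standard assumptions of Blum and Oettli. If the map is computed by a circuit of $b$ bits, our algorithm finds an equilibrium point in dimension $n$ with at most $1+(n+1)b$ calls to a subgradient oracle. The bifunction need not be monotone or continuous, nor have a short description. If the map is one of $N$ known candidates, $1+(n+1)\ln N$ calls suffice, and deterministic algorithms may need $\frac n2\ln\frac N{n+1}-1$. The method also accepts unknown nonconvex Lyapunov functions. Strict improvement can be dispensed with when the operator is Lipschitz and the certificate is uniformly monotone. In general it cannot: exponentially many calls may then be needed, even for quadratic maps with a unique fixed point. All bounds count oracle calls, not arithmetic operations.

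**Keywords.** Equilibrium problems, cutting plane algorithm, centerpoint, Lyapunov function, oracle complexity.

**Mathematics Subject Classification.** 90C33, 90C60, 47H10, 68Q25.

## 1. INTRODUCTION

Let $K$ be a nonempty compact convex subset of $[0,1]^n$. Our subject is the equilibrium problem of Blum and Oettli [4],

$$(EP)\qquad \text{find } \bar x\in K \ \text{ such that } f(\bar x,y)\ge 0\quad \forall y\in K,$$

for a function $f:K\times K\to\mathbb R$ with the following properties:

P1. $f(x,x)=0$ for all $x\in K$;

P2. $f(x,\cdot)$ is convex for all $x\in K$;

P3. $f(\cdot,y)$ is upper semicontinuous for all $y\in K$.

A solution exists by Fan's inequality [7]. For $\epsilon\ge0$, we call $x\in K$ an *$\epsilon$-solution* if $f(x,y)\ge-\epsilon$ for all $y\in K$. The format covers convex minimization, fixed points, Nash equilibria and variational inequalities. Because it covers Brouwer's problem, the number of oracle calls needed to solve it is in general exponential in $n$ [2, 11].

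Raupp and Sosa [16] proposed an analytic center cutting plane method for EP that assumes neither monotonicity nor continuity. It localizes the set of Minty points

$$S=\{x^*\in K: f(x,x^*)\le0\ \ \forall x\in K\}.$$

Their assumption A1 says that $S$ is nonempty. Their assumption A4 says that $f(x,x^*)=0$ with $x^*\in S$ happens only when $x$ is a solution. Together, these provide a single point $x^*$ with $f(x,x^*)<0$ at every non-solution $x$.

We ask what makes such a problem tractable. It could be the convexity of $S$, or it could be just that the witness $x^*$ takes few bits to write down. Call a continuous map $\varphi:K\to K$ an *$\epsilon$-improving map* if

$$f(x,\varphi(x))<0\quad\text{whenever } x \text{ is not an }\epsilon\text{-solution}. \tag{1}$$

Under A1 and A4 there is a constant improving map. Under P1–P3 alone there is always some improving map (Theorem 3.3), although $S$ may be empty. We show that, as far as oracle calls are concerned, a short description of this map is enough.

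- a) *Upper bound.* Give the members of any countable family of maps weights $\pi$ of total at most one. If a member $\varphi$ satisfies (1), our algorithm finds an $\epsilon$-solution within $1+(n+1)\ln(1/\pi(\varphi))$ oracle calls, without being told which member it is (Theorem 4.1). The maps may be arbitrarily nonlinear and have many fixed points. A similar bound holds for Lyapunov functions, convex or not.

- b) *Optimality.* For $N$ equally weighted maps the bound is $1+(n+1)\ln N$. For small enough $\epsilon$, deterministic algorithms may need $\frac n2\ln\frac N{n+1}-1$ calls, already under A1 and A4 (Theorem 5.2).

- c) *Applications.* Polynomially many evaluations locate an approximate fixed point of a map that is nonexpansive in an unknown norm from a Lipschitz family with polynomially many parameters (Corollary 4.4). The same holds for variational inequalities on the cube whose Jacobians lie in a known compact set of P-matrices that is a product of convex sets of rows (Corollary 4.5). Accuracy and conditioning enter only through their logarithms.

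- d) *The role of A4.* For Lipschitz operators, strictness can be traded for uniform monotonicity of the certificate (Theorem 4.6). It cannot simply be dropped. With "$\le0$" in (1), exponentially many calls may be needed even when $\varphi$ is quadratic, has a unique well-conditioned fixed point, and is one of fewer than $2^n$ known maps (Theorem 5.4).

The closest earlier results each rely on a particular geometry. Anagnostides *et al.* [1] solve Lipschitz variational inequalities with a Minty point in polynomial time, without A4. Soleymani *et al.* [18] treat set-valued Minty inclusions through resolvent queries. Zhang *et al.* [19] run the ellipsoid method over affine self-maps of $K$. Daskalakis *et al.* [6] compute fixed points in polynomial time, given an unknown convex Lyapunov function whose gradient lies in a known finite-dimensional linear space. Chen *et al.* [5] and Haslebacher *et al.* [10] obtain polynomial query bounds for contractions in a known $\ell_p$ norm. Our bound requires no known norm, no convexity of the certificate and no linear parametrization. Unlike [1, 6, 19], it says nothing about running time.

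Two ingredients are borrowed. The choice of the query point is a weighted, set-valued form of the theorems of Greenberg [9] and Schofield [17] on supermajority equilibria, which are related to Rado's centerpoint theorem [15]. Centerpoints serve as query points in [3, 10]. Discarding refuted candidates is the halving principle of learning theory [13]. Komargodski *et al.* [12] showed that few queries solve a total search problem when the *instance* has a short description. Here the instance need not have one: a single improving map is shared by an infinite-dimensional family of bifunctions.

Section 2 constructs the query point. Section 3 describes the oracles and their certificates. Section 4 contains the algorithm and its consequences, Section 5 the lower bounds, and Section 6 some closing remarks.

### 1.1. NOTATIONS

We write $\|\cdot\|$ for the Euclidean norm, $P_K$ for the projection onto $K$, and $t_+=\max\{t,0\}$. The diameter of $K$ is at most $\sqrt n$. The normal cone at $x\in K$ is
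$$N_K(x)=\{\nu:\nu^T(y-x)\le0\ \ \forall y\in K\}.$$
A vector $v$ is *admissible at $x$* if $\nu^Tv\ge0$ for all $\nu\in N_K(x)$. In particular, $x-y$ is admissible at $x$ for every $y\in K$.

A *field* is a set-valued map $G:K\rightrightarrows\mathbb R^n$ with nonempty convex values and compact graph. Examples are continuous maps and subdifferentials of convex functions $\mathbb R^n\to\mathbb R$. A field is *admissible* if, for every $x$, all vectors of $G(x)$ are admissible at $x$.

## 2. CENTERPOINT

Let $\mathcal H$ be a nonempty countable family of fields with positive weights $\pi(G)$ of finite sum. For $\mathcal M\subset\mathcal H$, let $\pi(\mathcal M)$ be the total weight of $\mathcal M$. Call $\mathcal M$ *heavy* if it is finite and $\pi(\mathcal M)>\frac n{n+1}\pi(\mathcal H)$. Heavy subfamilies exist. Define

$$C(x)=\bigcap_{\mathcal M\text{ heavy}}\ \operatorname{conv}\bigcup_{G\in\mathcal M}G(x). \tag{2}$$

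We call $x\in K$ a *centerpoint* of $(\mathcal H,\pi)$ if some $c\in C(x)$ satisfies $-c\in N_K(x)$.

**Lemma 2.1.** *A centerpoint exists.*

*Proof.* The complement of a heavy subfamily has weight less than $\pi(\mathcal H)/(n+1)$. So any $n+1$ heavy subfamilies have a common member, and any $n+1$ of the compact convex sets in (2) intersect. By Helly's theorem, $C(x)\neq\emptyset$.

For finite $\mathcal M$, the map $x\mapsto\operatorname{conv}\bigcup_{G\in\mathcal M}G(x)$ has compact graph. Hence so does $C$. Let $Z$ be a closed ball containing all values of $C$. The correspondence
$$(x,c)\mapsto \operatorname{argmin}\{c^Ty:y\in K\}\times C(x)$$
on $K\times Z$ has closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(x,c)$. There $c\in C(x)$ and $c^T(y-x)\ge0$ for all $y\in K$. $\square$

**Lemma 2.2.** *Let $x$ be a centerpoint and $u\in\mathbb R^n$. Suppose that $u$ is admissible at $x$, or that every member of $\mathcal H$ is admissible. Then the subfamily*
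$$\mathcal H'=\{G\in\mathcal H: u^Tg>0\ \ \forall g\in G(x)\}$$
*satisfies $\pi(\mathcal H')\le\frac n{n+1}\pi(\mathcal H)$.*

*Proof.* Take $c\in C(x)$ with $-c\in N_K(x)$. If $u$ is admissible, then $u^Tc\le0$. If the fields are admissible, then $c$ is a convex combination of admissible vectors, so $(-c)^Tc\ge0$ and $c=0$. In both cases $u^Tc\le0$.

If the conclusion failed, $\mathcal H'$ would contain a heavy subfamily. By (2), $c$ would be a convex combination of vectors $g$ with $u^Tg>0$, a contradiction. $\square$

## 3. EQUILIBRIUM PROBLEM

An *oracle*, called at $x\in K$, either *accepts* $x$ or *rejects* it and returns a vector $T(x)$. We use two kinds.

O1. The *subgradient oracle* accepts exactly the $\epsilon$-solutions. At any other point it returns an element of
$$\Gamma(x)=\{v\in\mathbb R^n: f(x,y)\ge v^T(y-x)\ \ \forall y\in K\},$$
which is assumed nonempty there. This is the oracle of [16] with a tolerance added.

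O2. A *response oracle* has its own acceptance test. At a rejected point it returns $T(x)=x-z(x)$ with $z(x)\in K$. For instance, $z(x)$ may be a best response, a projected gradient step, or the image of $x$ under a map whose fixed point is sought. These answers are always admissible.

**Definition 3.1.** A field $G$ is a *certificate* of an oracle if $T(x)^Tg>0$ for every rejected $x$, every answer $T(x)$ that can be given there, and every $g\in G(x)$.

**Lemma 3.2.**

- a) *If $\varphi$ is an $\epsilon$-improving map, then $x\mapsto x-\varphi(x)$ is an admissible certificate of O1.*
- b) *If $V$ is continuously differentiable and $\nabla V(x)^T(z(x)-x)<0$ at every rejected $x$, then $\nabla V$ is a certificate of O2.*
- c) *If $V:\mathbb R^n\to\mathbb R$ is convex and $V(z(x))<V(x)$ at every rejected $x$, then $\partial V$ is a certificate of O2.*

*Proof.* For a), $T(x)^T(\varphi(x)-x)\le f(x,\varphi(x))<0$. Item b) is the definition. For c), every $g\in\partial V(x)$ satisfies $g^T(z(x)-x)\le V(z(x))-V(x)<0$. $\square$

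The next theorem shows that the existence of an improving map is no restriction. Its first part is the classical partition of unity argument.

**Theorem 3.3.** *Under P1–P3 there is a $0$-improving map. If $f$ is also continuous and $\epsilon>0$, there is an $\epsilon$-improving map of the form $P_K\circ\psi$, where $\psi$ is a polynomial map with rational coefficients.*

*Proof.* By P3, the sets $U_y=\{x\in K:f(x,y)<0\}$ are open in $K$. Their union $U$ is the set of non-solutions. Take a locally finite partition of unity $\{\beta_y\}$ on $U$ subordinate to this cover, and put $z(x)=\sum_y\beta_y(x)y$. By P2, $f(x,z(x))<0$ on $U$.

The set $K\setminus U$ is nonempty by [7]. Let $\lambda(x)=\min\{1,\operatorname{dist}(x,K\setminus U)\}$. Define $\varphi(x)=x+\lambda(x)(z(x)-x)$ on $U$ and $\varphi(x)=x$ elsewhere. This map is continuous, and by P1 and P2 we have $f(x,\varphi(x))\le\lambda(x)f(x,z(x))<0$ on $U$.

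Now let $f$ be continuous. The set $\{x:\min_yf(x,y)\le-\epsilon\}$ is a compact subset of $U$, so $f(x,\varphi(x))$ is bounded away from zero on it. By uniform continuity, the inequality $f(x,\varphi(x))<0$ persists there when $\varphi$ is replaced by $P_K\circ\psi$, for a close enough rational polynomial approximation $\psi$ of $\varphi$. $\square$

A simple improving map can exist when $S$ is empty. Consider rock-paper-scissors on the simplex of $\mathbb R^3$, with gain $1$ and loss $l>1$. Here $f(x,y)=(x-y)^T(Q-lQ^T)x$, where $Q$ is a cyclic permutation matrix. One computes
$$f(x,Qx)=-\tfrac12\|x-Qx\|^2,$$
so $x\mapsto Qx$ is improving and the barycenter $\bar x$ is the only solution. Since $f(x,\bar x)=(l-1)/3>0$ at each vertex $x$, and $S$ consists of solutions, $S$ is empty.

## 4. ALGORITHM

We work under the following assumptions:

H1. a countable family $\mathcal H$ of fields is given, with positive weights $\pi$ such that $\pi(\mathcal H)\le1$;

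H2. every member of $\mathcal H$ is admissible, or every answer of the oracle is admissible;

H3. some member of $\mathcal H$, not known to the algorithm, is a certificate of the oracle.

**Algorithm**

**Step 1:** (Initialization) Set $\mathcal H^0:=\mathcal H$ and $k:=0$.

**Step 2:** (Choice of the query point) Let $x^k$ be a centerpoint of $(\mathcal H^k,\pi)$.

**Step 3:** (Stopping criterion) Call the oracle at $x^k$. If it accepts, return $x^k$.

**Step 4:** (Cut) Set
$$\mathcal H^{k+1}:=\{G\in\mathcal H^k:\ T(x^k)^Tg>0\ \ \forall g\in G(x^k)\}.$$
Increase $k$ by one and go to Step 2.

**End**

Step 2 uses no oracle call. As usual in oracle complexity, its cost is not counted.

**Theorem 4.1.** *Assume H1–H3, and let $G\in\mathcal H$ be any certificate. The algorithm returns an accepted point after at most*
$$1+(n+1)\ln\frac1{\pi(G)}$$
*oracle calls.*

*Proof.* Step 4 never removes $G$. So $\mathcal H^k$ is nonempty, and Step 2 is well defined by Lemma 2.1. After $k$ rejections, Lemma 2.2 gives
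$$\pi(G)\le\pi(\mathcal H^k)\le\Big(\frac n{n+1}\Big)^k\le e^{-k/(n+1)}.$$
Hence $k\le(n+1)\ln(1/\pi(G))$. $\square$

The method tolerates wrong answers if, as in [13], Step 4 halves the weight of a refuted field instead of removing it. Each rejection then multiplies the total weight by at most $1-\frac1{2(n+1)}$. If $G$ is refuted at most $M$ times, there are at most $2(n+1)\big(\ln(1/\pi(G))+M\ln2\big)$ rejections.

Now fix a prefix-free binary encoding of circuits $\psi:\mathbb R^n\to\mathbb R^n$ with gates $+,-,\times,\max$ and rational constants.

**Corollary 4.2.** *There is one algorithm, depending only on $K$, with the following property. If $P_K\circ\psi$ is an $\epsilon$-improving map for some circuit $\psi$ of $b$ bits, it finds an $\epsilon$-solution with at most $1+(n+1)b$ calls to O1. Such a circuit exists whenever $f$ is continuous and $\epsilon>0$.*

*Proof.* Give the admissible field $x\mapsto x-P_K(\psi(x))$ the weight $2^{-b}$. By Kraft's inequality, H1 holds. Apply Lemma 3.2 a), Theorem 4.1 and Theorem 3.3. $\square$

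For example, consider a game in which player $i$ chooses $x_i\in[0,1]$ and has a differentiable loss $f_i$, convex in $x_i$. Put $F_i=\partial f_i/\partial x_i$. Suppose that some unknown polynomial $V$, described by $b$ bits, is an ordinal potential: $\partial V/\partial x_i$ has the sign of $F_i$ wherever $F_i\ne0$. Take $z(x)=P_K(x-F(x))$, and accept $x$ when $z(x)=x$. Each coordinate of $x-z(x)$ is zero or has the sign of $F_i(x)$, so $\nabla V$ is a certificate. Thus $O(nb)$ evaluations of $F$ find a Nash equilibrium, however complicated the losses are.

Families with real parameters are handled by discretization, provided the certificate has a margin.

**Corollary 4.3.** *Let $G_\theta:K\to\mathbb R^n$, $\theta\in\Theta\subset[0,1]^d$, be known continuous maps satisfying H2 and*
$$\|G_\theta(x)-G_{\theta'}(x)\|\le R\|\theta-\theta'\|_\infty.$$
*Suppose that, for a known $\gamma>0$ and an unknown $\theta$, we have $T(x)^TG_\theta(x)\ge\gamma\|T(x)\|>0$ at every rejected $x$. Then $1+(n+1)d\ln(1+R/\gamma)$ calls suffice.*

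*Proof.* Divide $[0,1]^d$ into $k^d$ equal cubes, with $k=\lfloor R/\gamma\rfloor+1$. Select one parameter of $\Theta$ in each cube that meets $\Theta$, and use equal weights. One selected field differs from $G_\theta$ by at most $R/k<\gamma$, so it is a certificate. $\square$

**Corollary 4.4.** *Let $R,\kappa\ge1$, and let $|\cdot|_\theta$, $\theta\in\Theta\subset[0,1]^d$, be known norms on $\mathbb R^n$ with*
$$\|v\|/\kappa\le|v|_\theta\le\|v\|,\qquad \big||v|_\theta-|v|_{\theta'}\big|\le R\|\theta-\theta'\|_\infty\|v\|.$$
*Let $g:K\to K$ be nonexpansive in $|\cdot|_\theta$ for an unknown $\theta$, and let $0<\epsilon\le1/2$. A point with $\|g(x)-x\|\le\epsilon$ can be found with $O\big(n(n+d)\ln(n\kappa R/\epsilon)\big)$ evaluations of $g$.*

*Proof.* Fix $x^0\in K$. Put $\lambda=\epsilon/(2\sqrt n)$ and $z(x)=(1-\lambda)g(x)+\lambda x^0$. The map $z$ is a $(1-\lambda)$-contraction in $|\cdot|_\theta$. Let $x^*$ be its fixed point, and put $V(x)=|x-x^*|_\theta$.

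Accept $x$ when $\|g(x)-x\|\le\epsilon$. At a rejected point, $\|z(x)-x\|>\epsilon/2$, so
$$V(x)\ge\tfrac12|x-z(x)|_\theta\ge\frac{\epsilon}{4\kappa},\qquad V(z(x))\le V(x)-\gamma,\quad\text{where }\gamma=\frac{\lambda\epsilon}{4\kappa}.$$

Discretize the pair $(\theta,x^*)$ as in the previous proof, with $k=\lfloor2\sqrt n(1+R)/\gamma\rfloor+1$ cells per side. One of the resulting convex functions $V'(x)=|x-x'|_{\theta'}$, of which there are at most $k^{n+d}$, satisfies $|V'-V|<\gamma/2$ on $K$. Then $V'(z(x))<V'(x)$ at every rejected point. Apply Lemma 3.2 c) and Theorem 4.1. $\square$

After scaling, this covers the norms $\|Pv\|_p$ in which both $p\in[1,\infty]$ and $P\in[-1,1]^{m\times n}$ are unknown, given a lower bound $s>0$ on the smallest singular value of $P$. The parameters are $1/p$ and the entries of $P$, so $d=mn+1$, and $R$ and $\kappa$ are polynomial in $m$, $n$ and $1/s$. For unknown $P$, the algorithm of [6] requires an even integer $p$ and takes time polynomial in $n^p$.

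The next application involves no norm and no Lyapunov function.

**Corollary 4.5.** *Let $\mathcal A$ be a known compact convex set of $n\times n$ matrices such that $\mu\|v\|\le\|Av\|\le L\|v\|$ for all $A\in\mathcal A$ and all $v$, where $\mu>0$. Let $T:K\to\mathbb R^n$ be admissible. Suppose that, for some unknown $x^*\in K$,*
$$T(x)\in\{A(x-x^*):A\in\mathcal A\}\qquad\forall x\in K. \tag{3}$$
*For $\epsilon>0$, a point with $\|T(x)\|\le\epsilon$ can be found with at most $1+n(n+1)\ln\big(1+2\sqrt nL^2/(\mu\epsilon)\big)$ evaluations of $T$.*

*Proof.* Let $\ell(v)$ be the point of least norm in the compact convex set $\mathcal Av$. The map $\ell$ is continuous, and for all $A\in\mathcal A$,
$$\ell(v)^TAv\ge\|\ell(v)\|^2,\qquad\|\ell(v)\|\ge\mu\|v\|.$$
Put $\delta=\mu\epsilon/(2L^2)$. Let $\mathcal H$ consist of the fields $x\mapsto\ell(x-x')$, equally weighted, where $x'$ ranges over a $\delta$-net of the cube with at most $(1+\sqrt n/\delta)^n$ points. Choose $x'$ with $\|x'-x^*\|\le\delta$.

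If $\|T(x)\|>\epsilon$, then $\|x-x^*\|>\epsilon/L$, and so $\|x-x'\|>\epsilon/(2L)$. Write $T(x)=A(x-x')+A(x'-x^*)$. Then
$$T(x)^T\ell(x-x')\ge\|\ell(x-x')\|\,\big(\mu\|x-x'\|-L\delta\big)>0.$$
So this field is a certificate, and Theorem 4.1 applies. $\square$

Consider the variational inequality for a $C^1$ map $F$ on $K=[0,1]^n$. Suppose that row $i$ of the Jacobian always lies in a known compact convex set $\mathcal A_i$. Suppose also that every matrix with rows from $\mathcal A_1,\dots,\mathcal A_n$ is a P-matrix, that is, has positive principal minors. This is a robust form of the condition of Gale and Nikaido [8], and it does not imply monotonicity.

Let $x^*$ be a solution and $T(x)=x-P_K(x-F(x))$. Then
$$T_i(x)=(1-\lambda_i)(x_i-x_i^*)+\lambda_i(F_i(x)-F_i(x^*))\quad\text{for some }\lambda_i\in[0,1].$$
So (3) holds for the convex set $\mathcal A$ of matrices whose $i$th row lies in $\operatorname{conv}(\mathcal A_i\cup\{e_i^T\})$, where $e_i$ is the $i$th unit vector. The determinant of such a matrix is a convex combination of principal minors of a P-matrix, the empty minor being $1$. It is therefore positive, and Corollary 4.5 applies.

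We now remove strictness, which is the counterpart of A4. The price is continuity of $T$ and monotonicity of the certificate. We use a resolvent step, as [18] does for Minty points.

**Theorem 4.6.** *Assume H1. Let $T:K\to\mathbb R^n$ be $L$-Lipschitz, with $T(x)\in\Gamma(x)$ for all $x$. Let $\epsilon>0$ and $\rho=\epsilon/(6L\sqrt n)$. Suppose that an unknown continuous map $G^*:K\to\mathbb R^n$ with $\|G^*\|\le B$ satisfies:*

1. *$T(x)^TG^*(x)\ge0$ on $K$, and at least one of the fields $T$, $G^*$ is admissible;*
2. *$(G^*(x)-G^*(y))^T(x-y)\ge\omega>0$ whenever $\|x-y\|\ge\rho$;*
3. *some single-valued $G\in\mathcal H$ has $\|G-G^*\|\le\omega/(4\sqrt n)$ on $K$.*

*Given $L$, $B$ and $\omega$, an $\epsilon$-solution can be found with at most $J\big(1+(n+1)\ln(1/\pi(G))\big)$ evaluations of $T$, where*
$$J=\big\lceil\log_2\max\{2,\ \sqrt n/\rho,\ 4B\sqrt n/\omega\}\big\rceil.$$

*Proof.* We build a response oracle. Put $t=1/(2L)$. Given $x\in K$, compute
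$$y^0=x,\qquad y^{j+1}=P_K(x-tT(y^j)),\qquad z=y^J.$$
This iteration is a $\frac12$-contraction. Its fixed point $\bar y$ satisfies
$$\|z-\bar y\|\le2^{-J}\sqrt n\le\min\{\rho,\ \omega/(4B)\},$$
and also $\|z-y^{J-1}\|\le2\rho$. Accept $x$ if $\|x-z\|\le2\rho$, and otherwise answer $x-z$.

Suppose that $x$ is accepted. The vector $u=(x-z)/t-T(y^{J-1})+T(z)$ lies in $T(z)+N_K(z)$, and $\|u\|\le6L\rho$. Hence
$$f(z,y)\ge T(z)^T(y-z)\ge u^T(y-z)\ge-\epsilon\qquad\forall y\in K,$$
and we return the $\epsilon$-solution $z$.

Suppose that $x$ is rejected, so that $\|x-\bar y\|>\rho$. Write $x-\bar y=tT(\bar y)+\nu$ with $\nu\in N_K(\bar y)$. If $G^*$ is admissible, then $\nu^TG^*(\bar y)\ge0$. If $T$ is admissible, then
$$\|\nu\|^2=\nu^T(x-\bar y)-t\nu^TT(\bar y)\le0,$$
so $\nu=0$. In both cases item 1 gives $(x-\bar y)^TG^*(\bar y)\ge0$. Item 2 then gives $(x-\bar y)^TG^*(x)\ge\omega$. By item 3,
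$$(x-z)^TG(x)\ge\omega-\omega/4-\omega/4>0.$$
Thus $G$ is a certificate of the new oracle. Each of its calls costs $J$ evaluations, and Theorem 4.1 completes the proof. $\square$

For $G^*(x)=x-x^*$, item 1 is the Minty condition of [1]. Theorem 4.6 allows instead the gradient of any uniformly convex $C^1$ Lyapunov function that is approximated by a member of $\mathcal H$.

## 5. LOWER BOUNDS

In this section $K$ is a unit cube and $f(x,y)=T(x)^T(y-x)$ with $T$ continuous. An oracle call returns $T(x)$, and hence the whole function $f(x,\cdot)$.

We first show that Theorem 4.1 has the right order. Let $\xi(t)=(t,t^2,\dots,t^n)$ and $m=\lfloor(n+3)/2\rfloor$.

**Lemma 5.1.** *Let $s_1<\dots<s_{m-1}$ divide $\mathbb R$ into open intervals $I_1,\dots,I_m$. There are vectors $a_j\in\mathbb R^n$ and polynomials $p_j$, $1\le j\le m$, such that $p_j>0$ on every $I_i$ with $i\neq j$, and such that each $y\in\mathbb R^n$ has an index $j$ with*
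$$a_j^T(y-\xi(t))\ge p_j(t)\qquad\forall t\in\mathbb R.$$

*Proof.* Put $Q(t)=\prod_i(t-s_i)^2$. Let $q_0=q_m=0$, and $q_i(t)=Q(t)/(t-s_i)$ for $0<i<m$. Set $p_j=q_j-q_{j-1}$. For $1<j<m$,
$$p_j(t)=\frac{(s_j-s_{j-1})\,Q(t)}{(t-s_{j-1})(t-s_j)},$$
while $p_1=q_1$ and $p_m=-q_{m-1}$. These have the required signs.

Their degrees are at most $2m-3\le n$, so we can write $p_j(t)=b_j-a_j^T\xi(t)$. Since $\sum_jp_j=0$, we have $\sum_ja_j=0$ and $\sum_jb_j=0$. Hence every $y$ satisfies $a_j^Ty\ge b_j$ for some $j$, which is the claim. $\square$

**Theorem 5.2.** *Let $N>n+1$ and $X=\{\xi(i/(N+1)):1\le i\le N\}$. Consider the problems in which some $x^*\in X$ satisfies $f(x,x^*)<0$ for all $x\ne x^*$. There is $\epsilon>0$ such that every deterministic algorithm that returns an $\epsilon$-solution of all these problems makes, on one of them, more than*
$$\frac n2\ln\frac N{n+1}-1$$
*oracle calls.*

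*Proof.* Fix a finite set of possible cut points $s_i$. It has $m$ points in each of the intervals into which the $N$ parameters $i/(N+1)$ divide $(0,1)$. Only finitely many polynomials $p_j$ can then occur in Lemma 5.1. Let $2\epsilon$ be the least positive value that they take at the parameters.

An adversary keeps a set of surviving parameters, initially all $N$. Suppose that $M$ survive and a new point $y$ is queried. The adversary chooses cut points so that each interval contains at most $\lceil M/m\rceil$ survivors. It answers with the vector $a_j$ that Lemma 5.1 gives for $y$, and deletes the survivors in $I_j$. A repeated query gets its earlier answer. The output of the algorithm is treated as one more query.

Every survivor $t$ satisfies $a^T(y-\xi(t))\ge2\epsilon$ for each past query $y$ with answer $a$. Each query multiplies $M+m-1$ by at least $1-1/m\ge e^{-1/(m-1)}$. So a parameter $t^*$ survives any $k\le(m-1)\ln(N/m)$ queries. Since $m-1\ge n/2$ and $m\le n+1$, this includes every $k\le\frac n2\ln\frac N{n+1}$.

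Put $x^*=\xi(t^*)$. Around the distinct queries $y^i$, with answers $a^i$, take disjoint balls on which $(a^i)^T(x-x^*)>0$. Take continuous functions $0\le\beta_i\le1$, supported in these balls, with $\beta_i(y^i)=1$. The operator
$$T(x)=\Big(1-\sum_i\beta_i(x)\Big)(x-x^*)+\sum_i\beta_i(x)a^i$$
belongs to the class and agrees with all the answers. Since $f(y^i,x^*)\le-2\epsilon$, no $y^i$ is an $\epsilon$-solution. In particular, the output is not one. $\square$

These problems have $S=\{x^*\}$ and satisfy A1 and A4 of [16]. Theorem 4.1 solves them with $1+(n+1)\ln N$ calls.

We turn to strictness, for which we use the following known bound.

**Theorem 5.3** (Babichenko [2], building on [11]). *There are constants $\lambda_0,\epsilon_0,c_0>0$ such that the following holds for all large $m$. Suppose that a randomized algorithm finds, with probability at least $1/2$, a point $p$ with $\|g(p)-p\|_\infty\le\epsilon_0$, for every $g:[0,1]^m\to[0,1]^m$ that is $\lambda_0$-Lipschitz in the maximum norm. Then it needs at least $2^{c_0m}$ evaluations of $g$ in the worst case.*

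**Theorem 5.4.** *For large $m$, each of the following classes contains problems on which a randomized algorithm needs $2^{\Omega(m)}$ oracle calls to return an $(\epsilon_0^2/m)$-solution with probability $3/4$. In both classes the bound and the Lipschitz constant of $T$ in the maximum norm are absolute constants.*

- a) *Here $n=2m$ and $T$ is admissible. One of $2^m$ known convex piecewise affine functions $V_h$, each with a unique minimizer on $K$, satisfies $T(x)^Ts\ge0$ for all $x\in K$ and $s\in\partial V_h(x)$.*
- b) *Here $n=2m+3$. One of $2^m$ known quadratic maps $\varphi_h:K\to K$ satisfies $f(x,\varphi_h(x))\le0$ for all $x\in K$. Each $\varphi_h$ has a unique fixed point $x_h$, and $\|x-x_h\|_\infty\le144\|x-\varphi_h(x)\|_\infty$ on $K$.*

*Proof.* Let $g$ be as in Theorem 5.3. The point $x$ will contain two blocks $p,q\in[0,1]^m$. For $h\in\{0,1\}^m$, put
$$\sigma=\sigma_h(q)=1-\|q-h\|_1/m.$$
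This function is affine on the cube, and we extend it affinely to $\mathbb R^m$. Let $\chi(\sigma)$ equal $1$ for $\sigma\le9/16$, equal $0$ for $\sigma\ge5/8$, and be linear in between. In both constructions $T=\chi(\sigma)T^0$, where $T^0$ does not depend on $h$. The bounds on $T$ will be clear from the formulas. The required inequalities need checking only where $\sigma\le5/8$.

*Construction a).* Put
$$T^0(p,q)=(p-g(p),\,0),\qquad V_h(p,q)=\max\{\|p\|_\infty/4,\ 1-\sigma\}.$$
Then $x-T(x)\in K$, so $T$ is admissible. The only minimizer of $V_h$ on $K$ is $(0,h)$. Where $\sigma\le5/8$, the second term of the maximum is strictly the larger. There the subgradient has zero $p$-block, and $T(x)^Ts=0$.

*Construction b).* Let $x=(p,q,u,v,w)$ with $u,v,w\in[0,1]$, and write $a=u-3/4$. Put
$$\varphi_h(x)=\Big((1-w)p,\ \ h,\ \ \sigma,\ \ v+\frac{a^2-v^2}2,\ \ \frac{(a+v)^2}4\Big),$$
$$T^0(x)=\Big(\frac{p-g(p)}m,\ \ 0,\ \ 100\big(u-\tfrac58\big)_+,\ \ 8(v-|a|),\ \ 1\Big).$$
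Since $|a|\le3/4$ and $|a+v|\le5/4$, the map $\varphi_h$ sends $K$ into $K$.

In the product $T^0(x)^T(x-\varphi_h(x))$, the first block contributes at least $-w$ and the last coordinate contributes $w-(a+v)^2/4$. So, where $\sigma\le5/8$,
$$T^0(x)^T(x-\varphi_h(x))\ge100\big(u-\tfrac58\big)_+^2+4(v-|a|)^2(v+|a|)-\tfrac14(a+v)^2.$$
If $u\le11/16$, then $|a|=-a\ge1/16$, and the second term is at least $(a+v)^2/4$. If $u>11/16$, the first term is at least $25/64\ge(a+v)^2/4$. Hence $f(x,\varphi_h(x))\le0$ on $K$.

The point $x_h=(0,h,1,\frac14,\frac1{16})$ is fixed by $\varphi_h$. Let $r=\|x-\varphi_h(x)\|_\infty$. Reading off the blocks $q$, $u$, $v$, $w$ in turn gives
$$\|q-h\|_\infty\le r,\qquad|u-1|\le2r,\qquad|v^2-\tfrac1{16}|\le3r,\qquad|v-\tfrac14|\le12r,\qquad|w-\tfrac1{16}|\le8r.$$
Finally, $p_i/16\le wp_i+8r\le9r$. This proves the error bound, and with it the uniqueness of the fixed point.

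*The lower bound.* Let $x$ be an $(\epsilon_0^2/m)$-solution with $\sigma\le9/16$. Test it against the point obtained from $x$ by replacing $p$ with $g(p)$. In both constructions this gives $\|p-g(p)\|\le\epsilon_0$.

Suppose that an algorithm makes at most $k$ calls and succeeds with probability $3/4$ on every instance. Run it for at most $k$ calls with the answers $T^0$, each of which costs one evaluation of $g$. Choose $h$ uniformly and independently of this run. For fixed $q$, $\sigma_h(q)$ is an average of $m$ independent variables in $[0,1]$ with mean $1/2$. By Hoeffding's inequality, it exceeds $9/16$ with probability at most $e^{-m/128}$.

So, except with probability $(k+1)e^{-m/128}$, all the queries and the output have $\sigma\le9/16$. In that event the run is also a run on $T$. Therefore either $(k+1)e^{-m/128}>1/4$, or we have found an $\epsilon_0$-approximate fixed point of $g$ with probability at least $1/2$. In the second case $k\ge2^{c_0m}$ by Theorem 5.3. $\square$

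Were the inequalities in a) and b) strict at all rejected points, Theorem 4.1 would give $O(n^2)$ calls. Part a) also shows that uniform monotonicity in Theorem 4.6 cannot be replaced by monotonicity of a subdifferential.

## 6. FINAL COMMENTS

The two assumptions of [16] play different roles. The existence of a Minty point can be replaced by the existence of any improving map with a short description. The strictness assumption A4 can be removed for Lipschitz operators with a Minty point [1], and more generally under Theorem 4.6. For quadratic maps, it makes the difference between polynomially and exponentially many oracle calls.

Our upper bounds cannot become polynomial running times in full generality unless PPAD-complete problems are solvable in polynomial time. Indeed, a circuit $\psi:K\to K$ is itself an improving map for $f(x,y)=(x-\psi(x))^T(y-x)$, and solving this problem approximately is the Brouwer problem of [14]. We leave open which nonlinear families admit an efficient Step 2, and whether randomization can improve on Theorem 5.2.
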